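# A Distributed Last-Action Method for Constrained Multi-agent Reinforcement Learning with a Tight Duality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cooperative Constrained Multi-agent Reinforcement Learning (CMARL), agents randomize independently. Strong duality therefore fails, and guarantees for primal-dual methods contain a duality gap of unknown size. This paper determines the worst-case size of the gap through a simple local rule. The agents run a stationary joint policy, possibly correlated, and each keeps the last action it took in every state. In steady state, the resulting deterministic policy has the original occupation measure in expectation. We prove that it also reproduces the objective and all $K$ constraint costs to within $O(H\rho\sqrt{\log(K+1)})$. Here $H$ bounds the advantage functions, and $\rho$ is at most the Euclidean norm of that one policy's stationary distribution. The bound involves neither the number of agents nor the number of actions, and it is optimal up to a constant among all product policies. It yields a tight bound on the duality gap and a model-free distributed algorithm that turns the trajectory of any learner, convergent or not, into one stationary product policy. For discounted problems with a simulator, a short seed replaces the table of actions.

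## I. Introduction

Agents that share a power network or a communication channel must respect common budgets while choosing their actions separately. CMARL models this as the minimization of a global cost over product policies, subject to global constraints. For one agent, the problem has no duality gap [2], [3]. For several agents the gap can be positive, because an optimal policy may need correlated actions [4], [5].

Kahe and Kebriaei [1] give a distributed primal-dual algorithm for the average-cost problem. Their sub-optimality bound, like the primal-dual bound in [4], contains the duality gap as an unknown term. Their feasibility result also requires the multipliers to settle at an interior equilibrium. This leaves two questions. How large is the gap? And how can agents obtain one nearly feasible stationary policy when training satisfies the constraints only on average over time? We answer both with the same construction.

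**Related Works:** Recent distributed methods obtain feasibility for a mixture of policies [6], or for policies that take a changing multiplier as input [7]. McMahan [8] computes deterministic constrained policies, which depend on the history and require the model. These works do not bound the gap for stationary product policies.

Stationary policies can be split into mixtures of deterministic ones [10], but the components may all be far from feasible. Exact purification is known for atomless discounted and absorbing models [11], [12], which exclude finite state spaces. The closest finite-state tool is Ross's theorem that some optimal policy randomizes in at most $K$ states [9]. Rounding that particular policy changes each cost by at most $H\sqrt K\|d\|_2$, where $d$ is its stationary distribution. Our bound applies to every policy, uses no model or cost information, and has the optimal factor $\sqrt{\log(K+1)}$.

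Several of our tools are classical. Theorem 1 is a version, with action labels, of the last-exit proof of the Markov chain tree theorem [13]. Determinant and tree weights on pure solutions also appear in [15], [16]. We use Stein's method as in [17], the $\ell_p$ argument behind Nemirovski's inequality [18], Wilson's algorithm [14], and limited independence as in [19]. The new step is the exchange identity of Lemma 3 and the concentration that it implies.

**Contributions:**

1. We prove that the last-action policy is concentrated around the policy that generated it, with a sharp variance bound (Theorems 1 and 2).
2. We give a distributed algorithm that converts any training trajectory into a deterministic product policy. Its sample size is nearly linear in the number of states and independent of the number of joint actions (Theorem 3). Linear dependence is necessary (Proposition 1).
3. We determine the worst-case duality gap up to a universal constant, jointly in the horizon, the norm of the state distribution, the number $K\ge2$ of constraints, and the Slater margin (Theorems 4 and 5).
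4. For discounted problems with a simulator, we extend the construction to any policy parameterization, without a table (Theorem 6).

**Notation:** We write $\|\cdot\|_p$ for the $\ell_p$ norm, $\langle\cdot,\cdot\rangle$ for the inner product, $\mathbf 1$ for the all-ones vector, and $\mathbb 1\{\cdot\}$ for an indicator. Distributions are row vectors, and vector inequalities are coordinatewise. The span of a function is its maximum minus its minimum. The map $f^{s\to a}$ equals $a$ at $s$ and agrees with $f$ elsewhere. Throughout, $K\ge1$ and $C_K:=\sqrt{e\ln(K+2)}$.

## II. Problem Formulation

We use the model of [1]. There are $N$ agents, a finite state space $\mathcal S$ observed by all of them, a finite joint action space $\mathcal A=\prod_n\mathcal A_n$, and a kernel $P(s'|s,a)$. The objective cost $c$ and the constraint costs $g_1,\dots,g_K$ are averages of the agents' local expected costs. They take values in $[0,1]$, and we put $r=(c,g_1,\dots,g_K)$.

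Let $\Pi$ be the set of stationary joint policies, for which $\pi(\cdot|s)$ is any distribution on $\mathcal A$. Let $\mathcal P\subseteq\Pi$ be the product policies, and let $\mathcal D$ be the deterministic policies $f:\mathcal S\to\mathcal A$. Note that $\mathcal D\subseteq\mathcal P$.

**Assumption 1.** For every $f\in\mathcal D$, the chain $P_f$ has a single recurrent class, and this class is aperiodic.

Every $P_\pi$ dominates $|\mathcal A|^{-1}P_f$ entrywise for some $f$. Hence each $\pi\in\Pi$ has a unique stationary distribution $d^\pi$, and there is an integer $\tau$ with

$$\|P_\pi^\tau(s,\cdot)-P_\pi^\tau(s',\cdot)\|_1\le1\quad\text{for all }\pi,s,s'.\tag{1}$$

The occupation measures $\mu^\pi(s,a)=d^\pi(s)\pi(a|s)$, $\pi\in\Pi$, form a polytope [2]. The vector of long-run average costs is

$$F(\pi)=(J(\pi),G(\pi))=\sum_{s,a}\mu^\pi(s,a)r(s,a)\in\mathbb R^{K+1}.$$

Define the bias $h^\pi=\sum_{t\ge0}(P_\pi^tr_\pi-F(\pi))$, where $r_\pi(s)=\sum_a\pi(a|s)r(s,a)$. The advantage is

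$$A^\pi(s,a)=r(s,a)-F(\pi)+\sum_{s'}P(s'|s,a)h^\pi(s')-h^\pi(s).\tag{2}$$

It satisfies $\sum_a\pi(a|s)A^\pi(s,a)=0$. The *horizon* of the game is $H:=\max_{\pi,s,a}\|A^\pi(s,a)\|_\infty$. By (1), the bias of any $[0,1]$-valued cost has span at most $2\tau$, so $H\le1+2\tau$.

**Remark 1.** A discounted game with kernel $P_0$, discount $\gamma$ and initial distribution $\xi$ is the case $P=\gamma P_0+(1-\gamma)\xi$. Then $F$ is the normalized discounted cost, Assumption 1 holds automatically, and $H\le1/(1-\gamma)$. Our results thus cover discounted CMARL as well.

**Definition 1** (Collision Norm). For a distribution $\mu$ on $\mathcal S\times\mathcal A$, let

$$\rho(\mu)^2:=\sum_s\sum_{a\ne a'}\mu(s,a)\mu(s,a'),\qquad\rho(\pi):=\rho(\mu^\pi).$$

Thus $\rho^2$ is the probability that two independent samples have the same state and different actions. We always have $\rho(\pi)^2\le\|d^\pi\|_2^2\le\|d^\pi\|_\infty$.

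For a budget $b\in\mathbb R^K$, let $\mathcal L(\pi,\lambda)=J(\pi)+\langle\lambda,G(\pi)-b\rangle$. The primal value, dual value and duality gap are

$$\mathbf P^*=\min_{\pi\in\mathcal P,\ G(\pi)\le b}J(\pi),\qquad\mathbf D^*=\sup_{\lambda\ge0}\min_{\pi\in\mathcal P}\mathcal L(\pi,\lambda),\qquad\bar\Delta=\mathbf P^*-\mathbf D^*.$$

**Assumption 2** (Slater's condition). There are $\tilde\pi\in\mathcal P$ and $\sigma\in(0,1]$ with $G(\tilde\pi)\le b-\sigma\mathbf 1$.

Assumption 1 is in force throughout. Assumption 2 is used only for the duality gap.

## III. Algorithm

The algorithm wraps an arbitrary learner and has two phases.

*Phase I — Learning and logging:* The agents run any learning method for $T$ steps, for example that of [1]. Its policies may depend on the whole history and need not converge. Each agent records the states and its own actions.

*Phase II — Replay and freezing:* In each state, the agents use a shared random number to select one Phase I visit to that state. Each repeats the action it took at that visit and writes it in a private table, overwriting the previous entry. The final tables are the output.

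**Algorithm 1: Distributed Last-Action Method (agent $n$)**

1. For $t=0,\dots,T-1$, run the learner and record $(s^t,a_n^t)$.
2. For all $s$, set $I(s)=\{j<T:s^j=s\}$ and $f_n(s)=a_n^0$.
3. Obtain shared independent uniform numbers $U^T,\dots,U^{T+T'-1}\in(0,1]$.
4. For $t=T,\dots,T+T'-1$:
   - Let $j$ be the $\lceil U^t|I(s^t)|\rceil$-th element of $I(s^t)$, or $j=0$ if this set is empty.
   - Execute $a_n^t=a_n^j$ and set $f_n(s^t)\leftarrow a_n^t$.
5. Output $f_n$.

The shared numbers can be sent over the training network once, before Phase II. The wrapper uses no costs, transition probabilities or actions of other agents. Executing $f=(f_1,\dots,f_N)$ needs no communication, randomness or clock.

## IV. Theoretical Results

We first analyze Algorithm 1, then evaluate the duality gap, and finally treat parameterized policies.

### A. Convergence of Algorithm

Let $Z_s(\pi)$ be the determinant of $I-P_\pi$ with row and column $s$ deleted, and let $Z(\pi)=\sum_sZ_s(\pi)$.

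**Lemma 1** (Markov chain tree theorem [13], in determinant form). For every $\pi\in\Pi$, we have $Z(\pi)>0$ and $d^\pi(s)=Z_s(\pi)/Z(\pi)$.

The minor $Z_s(\pi)$ does not depend on $\pi(\cdot|s)$, and it is affine in each other $\pi(\cdot|u)$. With $\pi[f]:=\prod_u\pi(f(u)|u)$, this gives

$$\sum_{f:\,f(s)=a}\pi[f]Z_s(f)=\pi(a|s)Z_s(\pi).\tag{3}$$

Summing over $s$ and $a$ shows that

$$\nu_\pi(f):=\pi[f]\,Z(f)/Z(\pi)$$

is a probability distribution on $\mathcal D$. We will also use the identity

$$\pi[f]\,\pi(a|s)=\pi[f^{s\to a}]\,\pi(f(s)|s).\tag{4}$$

The *table process* of $\pi$ is the Markov chain $(s^t,f^t)$ obtained by running $\pi$ and overwriting the entry of the table at $s^t$ with $a^t$.

**Theorem 1** (Law of the Last-Action Policy). The distribution $m(s,f)=\nu_\pi(f)d^f(s)$ is stationary for the table process. Moreover,

$$\mathbb E_{f\sim\nu_\pi}[\mu^f]=\mu^\pi.\tag{5}$$

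*Proof:* By Lemma 1, $m(s,f)=\pi[f]Z_s(f)/Z(\pi)$. A transition into $(u,f)$ must come from a pair $(s,f_a)$, where $f_a=f^{u\to a}$ for some $a$. Multiplied by $Z(\pi)$, the total incoming mass is

$$\sum_a\pi[f_a]\,\pi(f(u)|u)\sum_sZ_s(f_a)P(u|s,f_a(s))=\sum_a\pi[f]\,\pi(a|u)Z_u(f_a)=\pi[f]Z_u(f).$$

The first equality uses (4) and the stationarity of $d^{f_a}$. The second uses $Z_u(f_a)=Z_u(f)$. So $m$ is stationary. Dividing (3) by $Z(\pi)$ gives (5). ∎

Unbiasedness says nothing about an individual table. Bounded-difference inequalities do not apply either: the entries are dependent, and $d^f$ can have heavy states even when $d^\pi$ has none. The next two lemmas overcome both difficulties.

**Lemma 2.** For all $\pi\in\Pi$ and $f\in\mathcal D$,

$$F(\pi)-F(f)=\sum_{s,a}\mu^\pi(s,a)A^f(s,a).\tag{6}$$

If $f'=f^{s\to a}$, then

$$F(f')-F(f)=d^{f'}(s)A^f(s,a)=-d^f(s)A^{f'}(s,f(s)),\tag{7}$$

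$$Z(f)A^f(s,a)=-Z(f')A^{f'}(s,f(s)).\tag{8}$$

*Proof:* Equation (6) is the usual performance difference formula: average (2) for $f$ against $\mu^\pi$, and the bias terms cancel. Since $A^f(u,f(u))=0$ for all $u$, applying (6) to $(f',f)$ and to $(f,f')$ gives (7).

If $Z_s(f)=Z_s(f')$ is positive, substitute Lemma 1 in (7) and cancel it to get (8). In general, replace $P$ by $(1-\varepsilon)P+\varepsilon/|\mathcal S|$, which makes all these minors positive, and let $\varepsilon\to0$. Both sides of (8) are continuous in $\varepsilon$, by Lemma 1 and the formula $h^f=(I-P_f+\mathbf 1d^f)^{-1}(r_f-F(f))$. ∎

**Lemma 3** (Exchange Identity). Let $f\sim\nu_\pi$ and $X(f)=F(f)-F(\pi)$. For every $\psi:\mathcal D\to\mathbb R^{K+1}$,

$$\mathbb E\langle X(f),\psi(f)\rangle=\frac12\,\mathbb E\sum_{s,a}\mu^\pi(s,a)\big\langle A^f(s,a),\,\psi(f^{s\to a})-\psi(f)\big\rangle.\tag{9}$$

*Proof:* Put $W(f,s,a)=\nu_\pi(f)\mu^\pi(s,a)A^f(s,a)$. By (6), the left side equals $-\sum_{f,s,a}\langle W(f,s,a),\psi(f)\rangle$. By (4) and (8), the involution

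$$(f,s,a)\mapsto(f^{s\to a},s,f(s))$$

changes the sign of $W$. Hence the left side also equals $\sum_{f,s,a}\langle W(f,s,a),\psi(f^{s\to a})\rangle$. Average the two expressions. ∎

**Theorem 2** (Concentration of the Last-Action Policy). Let $\pi\in\Pi$, $f\sim\nu_\pi$ and $X=F(f)-F(\pi)$. For every coordinate $k$ and every $x>0$,

$$\mathbb E[X_k^2]\le\tfrac12H^2\rho(\pi)^2,\tag{10}$$

$$\mathbb E\|X\|_\infty^2\le C_K^2H^2\rho(\pi)^2,\tag{11}$$

$$\mathbb P(|X_k|\ge x)\le2\exp\!\Big(-\frac{x^2}{H^2\|d^\pi\|_\infty}\Big).\tag{12}$$

*Proof:* Write $\Delta=X(f^{s\to a})-X(f)$. The last expression in (7) gives

$$\|\Delta\|_\infty\le H\,d^f(s)\,\mathbb 1\{f(s)\ne a\}=H\sum_{a'\ne a}\mu^f(s,a').\tag{13}$$

This bound is linear in $\mu^f$. Therefore (5) yields

$$\mathbb E\sum_{s,a}\mu^\pi(s,a)\|A^f(s,a)\|_\infty\|\Delta\|_\infty\le H^2\rho(\pi)^2.\tag{14}$$

Apply (9) with $\psi$ equal to $X_k$ in coordinate $k$ and zero elsewhere. Then (14) gives (10).

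For (11), let $p=2\ln(K+2)\ge2$ and $\phi(y)=\frac12\|y\|_p^2$. At $y\ne0$, the Hessian of $\phi$ is positive semidefinite and at most $(p-1)\|y\|_p^{2-p}\operatorname{diag}(|y_i|^{p-2})$. By Hölder's inequality,

$$|\langle v,\nabla\phi(y')-\nabla\phi(y)\rangle|\le(p-1)\|v\|_p\|y'-y\|_p.$$

Also $\langle y,\nabla\phi(y)\rangle=\|y\|_p^2$. Taking $\psi=\nabla\phi(X)$ in (9) and using (14),

$$\mathbb E\|X\|_\infty^2\le\mathbb E\|X\|_p^2\le\frac{p-1}2(K+1)^{2/p}H^2\rho(\pi)^2\le C_K^2H^2\rho(\pi)^2.$$

For (12), let $M(t)=\mathbb Ee^{tX_k}$ for $t\ge0$. Apply (9) with $e^{tX_k}$ in coordinate $k$, and use $|e^u-e^v|\le\frac12|u-v|(e^u+e^v)$. The involution preserves $|W_k||\Delta_k|$, so the two exponential terms contribute equally. With (13),

$$M'(t)\le\frac t2\,\mathbb E\Big[e^{tX_k}\sum_{s,a}\mu^\pi(s,a)|A_k^f(s,a)||\Delta_k|\Big]\le\frac t2H^2\,\mathbb E\big[e^{tX_k}\langle d^\pi,d^f\rangle\big].$$

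Since $\langle d^\pi,d^f\rangle\le\|d^\pi\|_\infty$, we get $M(t)\le\exp(t^2H^2\|d^\pi\|_\infty/4)$. The same argument applies to $-X_k$, and Chernoff's bound gives (12). ∎

**Remark 2.** The constant in (10) is exact. Suppose that actions do not affect transitions, there are two actions, and the cost is the indicator of one of them. Then $H=1$, the entries of $f$ are independent, and equality holds. So the feedback of actions on the state distribution costs nothing beyond the factor $H$.

We now turn to Algorithm 1. Let $\hat\mu$ be the empirical distribution of the pairs $(s^t,a^t)$, $t<T$, and let $\bar F=\frac1T\sum_{t<T}r(s^t,a^t)$.

**Theorem 3.** Let $\eta\in(0,1)$ and $T'\ge2L$, where $L=\lceil4\tau|\mathcal S|/\eta\rceil\lceil\log_2(2|\mathcal S|/\eta)\rceil$. For every Phase I learner, the output of Algorithm 1 satisfies

$$\mathbb E\|F(f)-\bar F\|_\infty\le C_KH\,\mathbb E\rho(\hat\mu)+\tau(1+2C_KH)\Big(\sqrt{\frac{|\mathcal S|}T}+\frac2T\Big)+(1+H)\eta.\tag{15}$$

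*Proof:* *Step 1: the replayed policy.* Let $\hat d$ be the state marginal of $\hat\mu$. Given Phase I, Phase II runs a policy $\hat\pi\in\Pi$ with $\hat\mu(s,a)=\hat d(s)\hat\pi(a|s)$. Writing $e_s$ for the point mass at $s$,

$$v:=\hat dP_{\hat\pi}-\hat d=\frac1T\sum_{t<T}\big(P(\cdot|s^t,a^t)-e_{s^{t+1}}\big)+\frac{e_{s^T}-e_{s^0}}T.$$

The summands are martingale differences with expected squared Euclidean norm at most one. Hence $\mathbb E\|v\|_1\le\sqrt{|\mathcal S|/T}+2/T$.

The entries of $v$ sum to zero, and $d^{\hat\pi}-\hat d=\sum_{t\ge0}vP_{\hat\pi}^t$. So (1) gives $\|d^{\hat\pi}-\hat d\|_1\le2\tau\|v\|_1$. For fixed action probabilities, $\rho$ is a weighted Euclidean seminorm of the state marginal, with weights at most one. It follows that

$$\|F(\hat\pi)-\bar F\|_\infty\le\tau\|v\|_1,\qquad\rho(\hat\pi)\le\rho(\hat\mu)+2\tau\|v\|_1.\tag{16}$$

*Step 2: visiting the states that matter.* Condition on Phase I, count time from the start of Phase II, and put $B=\{s:d^{\hat\pi}(s)<\eta/|\mathcal S|\}$. Fix $s\notin B$, and let $h$ be the bias under $\hat\pi$ of the indicator of $s$. The process $h(s^t)-t\,d^{\hat\pi}(s)$ is a martingale until $s$ is hit, and $h$ has span at most $2\tau$.

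The mean hitting time of $s$ from any state is therefore at most $2\tau|\mathcal S|/\eta$. By Markov's inequality, each block of $\lceil4\tau|\mathcal S|/\eta\rceil$ steps misses $s$ with conditional probability at most $1/2$. By a union bound, all states outside $B$ are visited during steps $L,\dots,2L-1$, except with probability $\eta/2$.

*Step 3: coupling.* Run a second table process of $\hat\pi$ from the stationary law of Theorem 1. Its final table $\tilde f$ has law $\nu_{\hat\pi}$. In both processes, the state-action pairs form a Markov chain controlled by $\hat\pi$. By (1), we can couple these pairs to agree from step $L$ onward, except with probability $2^{-\lfloor L/\tau\rfloor}\le\eta/2$.

So with probability at least $1-\eta$, the tables $f$ and $\tilde f$ agree outside $B$. On this event, (6) gives $\|F(\tilde f)-F(f)\|_\infty\le Hd^{\tilde f}(B)$. By (5), $\mathbb E\,d^{\tilde f}(B)=d^{\hat\pi}(B)\le\eta$. Thus

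$$\mathbb E\|F(f)-F(\tilde f)\|_\infty\le(1+H)\eta.$$

Finally, (11) gives $\mathbb E\|F(\tilde f)-F(\hat\pi)\|_\infty\le C_KH\rho(\hat\pi)$. Combine these two bounds with (16) and average over Phase I. ∎

**Remark 3.** Suppose that the learner's time averages satisfy $\bar F\le(\mathbf D^*,b)+\epsilon_T\mathbf 1$, with $\epsilon_T$ possibly random. Then the expected largest excess of $F(f)$ over $(\mathbf D^*,b)$ is at most $\mathbb E\epsilon_T$ plus the right side of (15). Regret and violation bounds, such as those of [20] on the joint action space, thus become guarantees for one stationary product policy. The agents can bound $\rho(\hat\mu)$ by $\|\hat d\|_2$, which each of them observes. The quality of Phase I is an input: we do not claim that the local actor-critic of [1] attains $\mathbf D^*$.

### B. Duality Gap Evaluation

By (5), the minimum of $\mathcal L(\cdot,\lambda)$ is the same over $\mathcal D$, $\mathcal P$ and $\Pi$. Linear programming duality on the occupation polytope then gives

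$$\mathbf D^*=\min\{J(\pi):\pi\in\Pi,\ G(\pi)\le b\}.\tag{17}$$

**Theorem 4** (Upper Bound). Let Assumption 2 hold, let $\pi^*$ be any solution of (17), and put $R=C_KH/\sigma$. Then

$$\bar\Delta\le2R\,\rho(\pi^*)+4R^2\langle d^{\pi^*},d^{\tilde\pi}\rangle.\tag{18}$$

In particular, if $\|d^{\pi^*}\|_2\le\varrho$ and $\|d^{\tilde\pi}\|_2\le\varrho$, then

$$\bar\Delta\le\min\{1,\ 4C_KH\varrho/\sigma\}.\tag{19}$$

*Proof:* Write $\omega=\langle d^{\pi^*},d^{\tilde\pi}\rangle$ and $\beta=R\rho(\pi^*)+2R^2\omega$. We must show $\bar\Delta\le2\beta$. Since $\bar\Delta\le1$, we may assume $\beta\le1$.

Add to each state an action $\star$ whose costs and transitions are those of the mixture $\tilde\pi(\cdot|s)$. Every stationary policy of the enlarged model acts as a policy in $\Pi$, so Assumption 1 and the bound $H$ still hold. Every deterministic policy of the enlarged model acts as a policy in $\mathcal P$. Theorem 2 applies to this model, since its proof does not use the product structure of $\mathcal A$.

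Let $\mu$ put mass $(1-\beta)\mu^{\pi^*}(s,a)$ on $(s,a)$ and mass $\beta d^{\tilde\pi}(s)$ on $(s,\star)$. This is an occupation measure. Its objective is at most $\mathbf D^*+\beta$, and its constraint costs are at most $b-\beta\sigma\mathbf 1$. Two samples of $\star$ do not contribute to the collision norm, so

$$R^2\rho(\mu)^2\le R^2\rho(\pi^*)^2+2R^2\beta\omega\le\beta\big(R\rho(\pi^*)+2R^2\omega\big)=\beta^2.$$

By (11), some product policy has all its costs within $C_KH\rho(\mu)\le\beta\sigma$ of those of $\mu$. It is feasible, and its objective is at most $\mathbf D^*+2\beta$. This proves (18).

Under the norm bounds, (18) is at most $2R\varrho+4R^2\varrho^2$. This is at most $4R\varrho$ when $R\varrho\le1/2$. Otherwise, (19) follows from $\bar\Delta\le1$. ∎

**Remark 4.** Let $\delta=\|d^{\pi^*}\|_\infty$. With no condition on the state distribution of any other policy, the same argument gives $\bar\Delta\le4R\sqrt\delta$. If $\pi^*$ randomizes in at most $K$ states, as in [9], then (18) gives $\bar\Delta\le(2R\sqrt K+4R^2)\delta$.

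For example, suppose that the next state has $N$ conditionally independent local components, none of which takes any value with probability above $q<1$. Then $\delta\le q^N$. If $R$ grows polynomially in $N$, the gap is exponentially small in the number of agents.

**Theorem 5** (Lower Bound). Let $K\ge2$, $H_0\ge1$, $\varrho\in(0,1]$ and $\sigma\in(0,1/3]$. There is a two-agent game satisfying Assumptions 1 and 2, with $H\le H_0$ and $\|d^\pi\|_2\le\varrho$ for all $\pi\in\Pi$, such that

$$\bar\Delta\ge\frac1{12}\min\Big\{1,\ \frac{H_0\varrho}\sigma\sqrt{\frac{\lfloor\log_2K\rfloor}2}\Big\}.\tag{20}$$

*Proof:* Put $\ell=\lfloor\log_2K\rfloor$, $w=\min\{\sigma,H_0\varrho\sqrt{\ell/2}\}$ and $M=\lceil2/\varrho^2\rceil$. Each agent chooses a sign. The outcome $o(a)$ is the common sign if they agree, and $0$ otherwise.

*Dynamics.* Block $0$ has $M$ states. Each block $i\in\{1,\dots,\ell\}$ has one gate state and the states $(i,o,j)$, where $o\in\{+,-,0\}$ and $1\le j\le M$.

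At every step, the chain restarts with probability $1/H_0$. It then goes to each gate with probability $w/\ell$, and to a uniform state of block $0$ with probability $1-w$. Without a restart, gate $i$ moves to $(i,o(a),j)$ and a state $(i,o,\cdot)$ moves to $(i,o,j)$, with $j$ uniform. A state of block $0$ moves to a uniform state of block $0$.

By Remark 1, Assumption 1 holds and $H\le H_0$. Under any policy, block $i\ge1$ has mass $w/\ell$ and its gate has mass $w/(\ell H_0)$. Every state other than a gate has mass at most $1/M$. Hence

$$\|d^\pi\|_2^2\le\frac{w^2}{\ell H_0^2}+\frac1M\le\varrho^2.$$

*Costs.* Index the constraints by $z\in\{+,-\}^\ell$, repeating some to reach $K$. In block $i\ge1$, let $c=0$ and $g_z=\mathbb 1\{o\ne z_i\}$. Here $o$ is the current outcome at the gate and the stored outcome elsewhere. Its stationary law within the block is the law of the outcome at the gate.

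In block $0$, let $(c,g_z)=(0,3\sigma)$ if $a_1=+$, and $(c,g_z)=(1,0)$ otherwise. Set $b_z=w/2+3\sigma(1-w)$.

Let $\pi^*$ play a common fair sign at the gates and $a_1=+$ in block $0$. It has $J=0$ and $G=b$, so $\mathbf D^*=0$. A product policy with $a_1=-$ in block $0$ has $G_z\le w\le b_z-\sigma$, because $w\le\sigma\le1/3$. This verifies Assumption 2.

*Product policies.* Suppose that the agents play $+$ at gate $i$ with probabilities $x$ and $y$. The outcomes $+$ and $-$ have probabilities $xy$ and $(1-x)(1-y)$, whose product is at most $1/16$. Choose $z_i$ to be one that has probability at most $1/4$. For this $z$,

$$G_z(\pi)\ge\frac{3w}4+3\sigma\big(1-w-J(\pi)\big)=b_z+\frac w4-3\sigma J(\pi).\tag{21}$$

Feasibility forces $J(\pi)\ge w/(12\sigma)$, which is (20). ∎

Consider games with $K\ge2$ constraints, horizon at most $H$, Slater margin $\sigma\le1/3$, and stationary distributions of Euclidean norm at most $\varrho$. For $H\ge1$, Theorems 4 and 5 show that their worst-case duality gap is

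$$\Theta\Big(\min\Big\{1,\ \frac{H\varrho\sqrt{\log K}}\sigma\Big\}\Big).$$

This holds for both average and discounted costs. Moreover, (21) implies $\|F(\pi)-F(\pi^*)\|_\infty\ge w/8$ for every $\pi\in\mathcal P$. Taking $\sigma=1/3$ shows that (11), where it is nontrivial, cannot be improved by more than a constant, even by a planner who knows the model and the costs.

### C. General Parameterization

The table in Algorithm 1 has one entry per state. In a discounted game with a simulator, each agent can instead compute the entry it needs on demand.

Let $\pi_\theta\in\Pi$ be any parameterized joint policy, and use the notation of Remark 1. A *card* at state $u$ is a pair $(a,u')$ with $a\sim\pi_\theta(\cdot|u)$. The successor $u'$ is a stop symbol $\dagger$ with probability $1-\gamma$, and is otherwise drawn from $P_0(\cdot|u,a)$.

Fix one card for each $(u,j)\in\mathcal S\times\mathbb N$. The *walk from $s$* reads card $(u,j)$ on its $j$-th visit to $u$ and moves to the successor, until it reaches $\dagger$. Define $f(s)$ as the action on the last card that this walk reads at $s$. All walks use the same cards and start with zero visit counts.

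**Theorem 6.**

(i) If the cards are independent, then $f\sim\nu_{\pi_\theta}$. Computing $f(s)$ for a given $s$ reads $1/(1-\gamma)$ cards in expectation.

(ii) Let $\epsilon\in(0,1)$, let $L$ be a positive integer with $(L+2)\gamma^L\le\epsilon/2$, and let $m=\lceil8\ln(2K+2)/\epsilon^2\rceil$. Suppose that a card can be generated from its state and $\ell\ge\log_2(|\mathcal S|L^2)$ fair bits. Then there are policies $f_{\theta,\zeta}\in\mathcal D$, indexed by a seed $\zeta$ of $mL^3\ell$ bits, that read at most $L^2$ cards per decision. For a uniform seed,

$$\mathbb E_\zeta\|F(f_{\theta,\zeta})-F(\pi_\theta)\|_\infty\le\frac{C_K\,\rho(\pi_\theta)}{1-\gamma}+\epsilon.\tag{22}$$

*Proof:* (i) Stack the cards of each state in order. Wilson's theorem [14] concerns the repeated removal of cycles formed by the top cards. It states that the process stops almost surely, with a result independent of the order of removal. The remaining top cards form a spanning tree directed to $\dagger$, with probability proportional to the product of their probabilities.

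Erasing the loops of the walk from $s$ is a valid initial sequence of removals. Afterwards, the last card read at $s$ is on top and lies on a path to $\dagger$, so it is never removed. Thus $f$ lists the actions on Wilson's tree. Summing over successors with the matrix-tree theorem, the probability of $f$ is proportional to $\pi_\theta[f]\det(I-\gamma P_{0,f})$.

Now $Z(f)$ is the product of the nonzero eigenvalues of $I-P_f$. On $\mathbb R^{\mathcal S}$ modulo constants, $P_f$ acts as $\gamma P_{0,f}$. Hence $\det(I-\gamma P_{0,f})=(1-\gamma)Z(f)$, and $f\sim\nu_{\pi_\theta}$. A walk never reads a card twice, so its length is geometric.

(ii) Let $\zeta$ encode a polynomial of degree less than $mL^3$ over the field with $2^\ell$ elements. Generate the cards $(u,j)$, $j\le L^2$, from its values at distinct points. Any $mL^3$ of these cards are independent. Define $f_{\theta,\zeta}$ by cutting each walk after $L^2$ cards. With fully independent cards, let $\bar f$ be the cut policy and $f$ the uncut one.

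For a deterministic policy $\varphi$, define an estimate $\hat F(\varphi)$ as the average of $m$ independent trials. Each trial draws $t$ with probability $(1-\gamma)\gamma^t$. If $t<L$, it runs $\varphi$ from $\xi$ under $P_0$ and returns $r(s^t,\varphi(s^t))$. Otherwise it returns zero. By Hoeffding's maximal inequality,

$$\mathbb E\|\hat F(\varphi)-F(\varphi)\|_\infty\le\epsilon_0:=\gamma^L+\sqrt{\ln(2K+2)/(2m)}.$$

Computing $\hat F(f_{\theta,\zeta})$ reads at most $mL^3$ adaptively chosen cards. It therefore has the same law as $\hat F(\bar f)$.

One trial under $f$ launches at most $L$ walks. Each previously unread card stops its walk with probability $1-\gamma$. So, except with probability $L\gamma^L$, no walk reads more than $L$ new cards. In that case every walk has length at most $L^2$, and the trial is the same under $f$ and $\bar f$. Thus $\mathbb E\|\hat F(\bar f)-\hat F(f)\|_\infty\le L\gamma^L$.

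By the triangle inequality, the left side of (22) is at most

$$2\epsilon_0+L\gamma^L+\mathbb E\|F(f)-F(\pi_\theta)\|_\infty.$$

The first two terms sum to at most $\epsilon$. Part (i), (11) and Remark 1 bound the third. ∎

Each agent stores $(\theta,\zeta)$ and the simulator, computes $f_{\theta,\zeta}(s)$, and plays its own coordinate. Training can therefore use correlated policies, over which the unparameterized problem has no duality gap, while execution remains independent.

## V. Example

We close with a game that can be solved by hand. It shows why the last action is the one to keep, and that the dependence on $|\mathcal S|$ in Theorem 3 is necessary.

There are $M$ states, each with a hidden sign $z_s$, and two agents who choose signs. An action is *sticky* at $s$ if $a_1=z_s$. After a sticky action, the chain stays at $s$ with probability $1/2$. In all other cases it jumps to a uniform state. Let $K=1$, $c=\mathbb 1\{a_1\ne a_2\}$ and $g=\mathbb 1\{a_1=z_s\}$.

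If $q_s$ is the probability of a sticky action at $s$, then

$$I-P_\pi=\operatorname{diag}(1-q_s/2)\,(I-\mathbf 1\mathbf 1^\top/M),\qquad d^\pi(s)\propto v_s:=\frac1{1-q_s/2}\in[1,2].$$

Here $H\le2$, $\tau=1$ and $\|d^\pi\|_2\le2/\sqrt M$. The policy $\pi^\circ$ that plays a common fair sign has $F(\pi^\circ)=(0,1/2)$.

A deterministic policy that is sticky at a fraction $\alpha$ of the states has $G=2\alpha/(1+\alpha)$. Keeping the *first* action of $\pi^\circ$ in each state samples the entries independently. As $M\to\infty$, this gives $\alpha\to1/2$ and $G\to2/3$, a bias that does not vanish.

For the *last* action, $Z_s(f)\propto\prod_{u\ne s}(1-q_u/2)$. By Theorem 1, every state other than the current one is then sticky independently with probability $1/3$. So $\alpha\to1/3$ and $G\to1/2$, as required.

**Proposition 1.** Let $z$ be uniform on $\{+,-\}^M$. Any procedure that observes costs and transitions from at most $M/6$ states and outputs a policy $\pi\in\mathcal P$ has

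$$\mathbb E\|F(\pi)-F(\pi^\circ)\|_\infty\ge1/32.$$

*Proof:* Let $u_s\le1/2$ be the smaller of agent 1's two action probabilities at $s$. The agents disagree there with probability at least $u_s$. With $Y=\sum_sv_s(q_s+u_s-1/2)$, we get $J+G-1/2\ge Y/\sum_sv_s$. Since $\sum_sv_s\le2M$,

$$2\|F(\pi)-F(\pi^\circ)\|_\infty\ge\frac{\max\{Y,0\}}{2M}.$$

Every term of $Y$ is at least $-1/2$. Condition on the observations and the output. At an unobserved state, $q_s$ equals $u_s$ or $1-u_s$ with equal probability, so its term has mean

$$\frac12\Big(\frac{4u_s-1}{2-u_s}+\frac1{1+u_s}\Big).$$

This expression is increasing on $[0,1/2]$ and equals $1/4$ at zero. Hence $\mathbb EY\ge5M/24-M/12=M/8$, which proves the claim. ∎

## VI. Conclusion

For $K\ge2$, the worst-case duality gap of cooperative CMARL has order $\min\{1,H\varrho\sqrt{\log K}/\sigma\}$, whatever the number of agents or actions. It is small whenever an optimal correlated policy spreads its mass over enough states. Agents can remove the correlation, with worst-case optimal loss, by keeping their last action in each state. This also converts the time-average guarantee of any learner into a guarantee for one stationary product policy. The results rely on a commonly observed state, as in [1], and do not cover policies restricted to local observations.

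## References

[1] A. Kahe and H. Kebriaei, "A distributed primal-dual method for constrained multi-agent reinforcement learning with general parameterization," arXiv:2410.15335, 2024.

[2] E. Altman, *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

[3] S. Paternain, L. Chamon, M. Calvo-Fullana, and A. Ribeiro, "Constrained reinforcement learning has zero duality gap," in *NeurIPS*, 2019.

[4] Z. Chen, Y. Zhou, and H. Huang, "On the hardness of constrained cooperative multi-agent reinforcement learning," in *ICLR*, 2024.

[5] P. Alatur, G. Ramponi, N. He, and A. Krause, "Provably learning Nash policies in constrained Markov potential games," arXiv:2306.07749, 2023.

[6] C. Fan, X. Cao, and H. Wei, "Distributed natural policy gradient primal-dual methods for constrained multi-agent reinforcement learning," arXiv:2612.10422, 2026.

[7] S. Amaya-Corredor, M. Calvo-Fullana, and A. Jonsson, "Scalable constrained multi-agent reinforcement learning via state augmentation and consensus for separable dynamics," arXiv:2605.30461, 2026.

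[8] J. McMahan, "Deterministic policies for constrained reinforcement learning in polynomial time," arXiv:2405.14183, 2024.

[9] K. W. Ross, "Randomized and past-dependent policies for Markov decision processes with multiple constraints," *Oper. Res.*, vol. 37, 1989.

[10] E. A. Feinberg and U. G. Rothblum, "Splitting randomized stationary policies in total-reward Markov decision processes," *Math. Oper. Res.*, vol. 37, 2012.

[11] E. A. Feinberg and A. B. Piunovskiy, "Sufficiency of deterministic policies for atomless discounted and uniformly absorbing MDPs with multiple criteria," *SIAM J. Control Optim.*, vol. 57, 2019.

[12] F. Dufour and T. Prieto-Rumeau, "On the Feinberg-Piunovskiy theorem and its extension to chattering policies," arXiv:2510.04808, 2025.

[13] V. Anantharam and P. Tsoucas, "A proof of the Markov chain tree theorem," *Statist. Probab. Lett.*, vol. 8, 1989.

[14] D. B. Wilson, "Generating random spanning trees more quickly than the cover time," in *STOC*, 1996.

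[15] L. Attia and M. Oliu-Barton, "A formula for the value of a stochastic game," *Proc. Natl. Acad. Sci. USA*, vol. 116, 2019.

[16] R. Niazadeh, R. Paes Leme, and J. Schneider, "Bernoulli factories for flow-based polytopes," *SIAM J. Discrete Math.*, vol. 38, 2024.

[17] S. Chatterjee, "Stein's method for concentration inequalities," *Probab. Theory Related Fields*, vol. 138, 2007.

[18] L. Dümbgen, S. van de Geer, M. Veraar, and J. Wellner, "Nemirovski's inequalities revisited," *Amer. Math. Monthly*, vol. 117, 2010.

[19] N. Alon, R. Rubinfeld, S. Vardi, and N. Xie, "Space-efficient local computation algorithms," in *SODA*, 2012.

[20] L. Chen, R. Jain, and H. Luo, "Learning infinite-horizon average-reward Markov decision process with constraints," in *ICML*, 2022.
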